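# One-Bit Private Quantization with a Group Secret Nearly Matches a Trusted Server

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlated private quantization lets federated clients use a group secret to coordinate their one-bit uploads, which the server then averages. We ask how accurate such uploads can be when the server may decode them in any way and its entire view must be $\epsilon$-differentially private. With $n$ clients and small $\epsilon\ge 1/n$, every additive decoder has mean squared error $\Omega(1/(n\epsilon))$. We show that a nonlinear decoder does polynomially better. Using a subexponentially secure pseudorandom generator, we construct a one-round, computationally private protocol in which each client sends exactly one bit and the error is $n^{o(1)}\bigl(1/n+1/(n\epsilon)^2\bigr)$. This is optimal up to the factor $n^{o(1)}$, even for a trusted server. At $\epsilon=n^{-1/2}$, independent quantization has constant error, additive decoding has error $\Omega(n^{-1/2})$, and the new protocol has error $n^{-1+o(1)}$. The construction replaces hidden pairings by hidden induced matchings in a power of a Ruzsa–Szemerédi graph. The gain is impossible if a constant fraction of the clients collude with the server.

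## 1 Introduction

One-bit private quantization reduces the cost of federated uploads and protects their contents. With independent randomness, as in LDP-FL (Sun et al., 2021), the mean squared error (MSE) of the aggregate is of order $1/(n\epsilon^2)$. A trusted server that receives unprotected one-bit uploads and adds noise itself achieves order $1/n+1/(n\epsilon)^2$.

Salehi et al. (2026) study a setting between these two. The clients hold a group secret, from which a stream cipher derives hidden pairings and complementary thresholds. Their CPQ-$\lambda$ mechanism protects the server's joint view and lowers the MSE of LDP-FL by 16.5% in their matched-privacy comparison. The server still averages the received bits.

This raises a question about the resources themselves. How much accuracy can a group secret, a pseudorandom generator and one bit per client provide?

There is a reason to expect little. The server knows both messages that a client could have sent, so it can flip one bit and rerun the decoder. The direction in which the estimate moves appears to reveal that client's input. For additive decoders, this attack forces MSE $\Omega(1/(n\epsilon))$.

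Our decoder avoids the attack by first applying a public matrix over $\mathbb F_2$. Flipping an upload changes at most one output that carries data and many outputs that carry none. The server cannot tell these apart, provided the data have been centered near their unknown mean. The protocol finds the center by a binary search that needs no interaction, because each stage releases the key to the next.

Our contributions are:

- **Near-Optimal Accuracy with One Bit.** Theorem 2 gives MSE
$$\kappa^{O(1)}e^{O((\ln n)^{2/3})}\Bigl(\frac1n+\frac1{n^2\epsilon^2}\Bigr)$$
for all inputs and all $\epsilon\le1$, where $\kappa$ is the key length.
- **An Unconditional Hidden-Matching Channel.** We construct a channel on $g$ bits that one-bit uploads can implement. It retains a $g^{-o(1)}$ fraction of the signal in the mean, while each input has influence at most $g^{-1/2}$. Cryptography is used only for centering (Corollary 1).
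- **Limits of the Model.** Theorem 1 shows that the rate is nearly optimal, and that it requires both nonlinear decoding and the absence of large coalitions.

Section 2 discusses earlier work. Section 3 presents the lower bounds and the protocol, and Section 4 concludes. The appendices contain the deferred proofs.

## 2 Related Work

**Correlated quantization.** Suresh et al. (2022) correlate rounding thresholds and determine the one-bit error without privacy. CorBin-FL (Salehi et al., 2024) and the CPQ mechanisms (Salehi et al., 2026) couple pairs of LDP-FL quantizers. All of these use additive decoders.

**Central accuracy without a trusted server.** Correlated additive noise attains central accuracy with real-valued messages (Vithana et al., 2024; Pathegama et al., 2026). Secure aggregation (Bonawitz et al., 2017) does so with logarithmically many bits. In high dimension, sketching spreads that cost over many coordinates (Chen et al., 2022), but this does not apply to a single parameter. Shuffled randomized response needs only one bit (Cheu et al., 2019), but a trusted party must permute the uploads after they are sent.

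**Non-interactive secure computation.** Our communication pattern is that of Feige, Kilian and Naor (1994). The bit-flipping attack is a form of the residual-function leakage studied by Beimel et al. (2014). Applebaum et al. (2013) encode a function with one masked bit per input, together with a key that depends on all the inputs. No client in our setting can compute such a key.

**Borrowed tools.** Our base graph is that of Ruzsa and Szemerédi (1978), built from the sets of Behrend (1946). Birk, Linial and Meshulam (1993) and Alon, Moitra and Sudakov (2012) use induced matchings for interference-free transmission. Hiding one induced matching among many is familiar from streaming lower bounds (Goel et al., 2012). We also use hidden subsampling, the parity coding of Wyner (1975), and selection of ciphertexts by keys as in Yao's garbled circuits.

**Research gap and positioning.** To our knowledge, no earlier protocol with one bit per client and no online intermediary has MSE $o(1/(n\epsilon))$. We determine the optimal rate under computational privacy up to a factor $n^{o(1)}$.

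## 3 Differential Privacy with One-Bit Uploads

**Common setup.** Fix one model coordinate with clipping interval $[c-r,c+r]$. Normalize client $i$'s clipped parameter to $x_i\in[-1,1]$, and let $\bar x$ be the mean. Errors in the original units are $r^2$ times those below. Two inputs are *neighbors* if they differ for one client.

**Definition 1 (One-bit protocol).** Public coins $U$, a random string $R$ known only to the clients, and private coins are drawn independently of $x$. Client $i$ sends one bit $b_i$, computed from $x_i$, $U$, $R$ and its private coins. The server's view is $V(x)=(U,b_1,\dots,b_n)$, from which it computes $\hat x$. The MSE is $\mathcal E=\sup_x\mathbb E(\hat x-\bar x)^2$.

**Definition 2 (Server-view privacy).** A protocol is $(\epsilon,\delta)$-private against a class of tests if, for all neighbors $x,x'$ and all tests $\mathcal A$ in the class,
$$\Pr(\mathcal A(V(x))=1)\le e^\epsilon\Pr(\mathcal A(V(x'))=1)+\delta .$$

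A test may depend on $x$ and $x'$, so it knows all other clients' inputs. Allowing all tests gives statistical privacy. Allowing circuits of bounded size gives computational privacy (Mironov et al., 2009).

### 3.1 Lower Bounds

The *advantage* of a test is the absolute difference of its two acceptance probabilities. Definition 2 bounds it by $3\epsilon$ when $\delta\le\epsilon\le1$.

**Theorem 1 (Limits of one-bit protocols).** Suppose that tests which are efficient given access to the decoder have advantage at most $\tau\le1/40$ on neighbors.

(a) **All protocols.** $\mathcal E=\Omega\bigl(\min\{1,\ 1/n+1/(n\tau)^2\}\bigr)$.

(b) **Additive decoders.** If $\hat x=\sum_iF_i(U,b_i)$, then $\mathcal E\ge\min\{1/16,\ 1/(50n\tau)\}$.

(c) **Collusion.** Suppose the advantage bound still holds for the remaining clients when any set of at most $k\le n$ clients disclose the bits they would send on inputs $\pm1$. Then every decoder has $\mathcal E\ge\min\{1/16,\ k/(50n^2\tau)\}$.

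*Proof sketch.* Part (a) combines the standard quantization and central-privacy bounds. For (b) and (c), a typical input must move the estimate by about $1/n$ on average. The bit-flipping test forces this movement to have second moment $\Omega(1/(n^2\tau))$. These contributions are orthogonal, so they add. Appendix A gives the full proof. ∎

### 3.2 The Hidden-Matching Channel

Fix integers $M\ge3$ and $\kappa\ge2$, and put $\theta=1/(2\kappa\sqrt M)$. By Behrend (1946), there is a set $S\subseteq\{1,\dots,\lfloor M/3\rfloor\}$ with no three distinct elements in arithmetic progression and with
$$\rho:=|S|/M\ge e^{-C_0\sqrt{\ln M}},$$
where $C_0$ is an absolute constant.

**Base graph.** Join a left vertex $u\in\mathbb Z_M$ to a right vertex $v\in\mathbb Z_M$ when $v-u\in S$. The edges are partitioned into the $M$ matchings
$$\pi_j=\{(j+a,\ j+2a):a\in S\},\qquad j\in\mathbb Z_M .$$
Each $\pi_j$ is *induced*, meaning that every edge between two vertices it covers belongs to it. Indeed, if $(j+a,j+2a')$ is an edge, then $2a'\equiv a+a''$ for some $a''\in S$. Both sides lie in $[2,2M/3]$, so they are equal and $a=a'$.

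**Powers.** The level-$\ell$ graph has $g=M^\ell$ vertices on each side, indexed by $\mathbb Z_M^\ell$. Two vertices are adjacent when they are adjacent in every coordinate. Let $H\in\mathbb F_2^{g\times g}$ be its biadjacency matrix, with rows indexed by right vertices.

Define a random matching $\Pi_\ell$ recursively. The matching $\Pi_0$ is the single edge. For $\ell\ge1$, choose $j$ uniformly. For each $(u,v)\in\pi_j$, use an independent copy of $\Pi_{\ell-1}$ to match the block with first coordinate $u$ to the block with first coordinate $v$. By induction, $\Pi_\ell$ is induced and has $\rho^\ell g$ edges.

**Channel.** On input $w\in\{\pm1\}^g$, draw $\Pi_\ell$. For $(u,v)\in\Pi_\ell$, output $s_v=w_u\nu_u$, where the $\nu_u$ are independent signs of mean $\theta$. All other outputs are independent uniform signs. Relative to the uniform law, $s$ has density
$$L_\ell(w,s)=\mathbb E\prod_{(u,v)\in\Pi_\ell}(1+\theta w_us_v).$$
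Write $\partial_iL_\ell$ for half the difference between its values at $w_i=1$ and $w_i=-1$.

**Proposition 1 (Influence of one input).** For independent uniform $w$ and $s$, and every position $i$,
$$\|L_\ell\|_4^2\le2,\qquad\|\partial_iL_\ell\|_{2\kappa}\le g^{-1/2}.$$

*Proof.* We first compute second moments with $\theta$ replaced by $\theta_0=M^{-1/2}$. With $w_u$ and $s_v$ now denoting blocks,
$$L_\ell=\frac1M\sum_j\Phi_j,\qquad\Phi_j=\prod_{(u,v)\in\pi_j}L_{\ell-1}(w_u,s_v).$$
Averaging $L_{\ell-1}$ over either argument gives $1$.

Let $j\ne j'$. Since $\pi_{j'}$ is induced and disjoint from $\pi_j$, every edge of $\pi_j$ has an endpoint that $\pi_{j'}$ does not cover. Averaging over the blocks at these endpoints gives $\mathbb E\,\Phi_j\Phi_{j'}=1$.

Let $i$ lie in block $u$. Exactly $|S|$ matchings cover $u$, and $\partial_i\Phi_j=0$ for the others. Suppose distinct matchings $\pi_j,\pi_{j'}$ both cover $u$, with $(u,v)\in\pi_j$. Then $\pi_{j'}$ does not cover $v$, and averaging over $s_v$ gives $\mathbb E\,\partial_i\Phi_j\,\partial_i\Phi_{j'}=0$.

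Hence $\chi_\ell=\mathbb EL_\ell^2-1$ and $I_\ell=\mathbb E(\partial_iL_\ell)^2$ satisfy $\chi_0=I_0=1/M$ and
$$\chi_\ell=\frac{(1+\chi_{\ell-1})^{|S|}-1}{M},\qquad I_\ell=\frac{|S|}{M^2}(1+\chi_{\ell-1})^{|S|-1}I_{\ell-1}.$$
Since $(1+1/M)^{M/3}<2$, induction gives $\chi_\ell\le1/M$ and $I_\ell\le M^{-\ell}$.

The hypercontractive inequality (Bonami, 1970) states that a multilinear polynomial $F$ in uniform signs, with coefficients $c_T$, satisfies $\|F\|_q^2\le\sum_T(q-1)^{|T|}c_T^2$ for $q\ge2$. Each coefficient of $L_\ell$ or $\partial_iL_\ell$ is $\theta^k$ times a number independent of $\theta$, and its monomial has degree at most $2k$. For $q\le2\kappa$ we have $(q-1)^{2k}\theta^{2k}\le\theta_0^{2k}$. Both claims follow from the second moments at $\theta_0$. ∎

**Groups.** A *group* has $N$ input vectors $w^1,\dots,w^N\in\{\pm1\}^g$, called lanes, and a sign $\sigma$. With probability $1/2$ it is idle and outputs a uniform vector. Otherwise it applies the channel to a uniformly chosen lane and multiplies the result by $\sigma$. Its output density is
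$$D_\sigma(s)=\frac12+\frac1{2N}\sum_{h=1}^NL_\ell(w^h,\sigma s).\tag{1}$$

**Proposition 2 (Signal, concealment and privacy of a group).** Let all input entries be independent signs of mean $\mu$, where $|\mu|\le g^{-1/2}$.

(a) **Signal.** Let $X$ be the sum of all output entries of $B$ independent groups with sign $\sigma$, and let $\beta_\ell=\theta\rho^\ell$. For $\gamma>0$,
$$\Pr\Bigl(\Bigl|\frac{2X}{Bg\beta_\ell}-\sigma\mu\Bigr|\ge\gamma\Bigr)\le4e^{-Bg\beta_\ell^2\gamma^2/32}.$$

(b) **Concealment of the sign.** $\mathbb E_w\,\mathrm{TV}(D_+,D_-)\le N^{-1/2}+|\mu|\sqrt g$.

(c) **Privacy.** Let $N\epsilon\ge4/\sqrt g$, and fix one input entry. The output laws before and after flipping it satisfy the $(\epsilon,\delta(w))$ privacy inequality in both directions, where $\mathbb E_w\,\delta(w)\le4\cdot2^{-\kappa}$.

The proof is in Appendix B. Parts (a) and (b) show that a collection of groups transmits $\sigma$ when $\mu$ is far from zero and conceals it when $\mu$ is close to zero. Concealment holds even against an observer who knows the inputs.

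### 3.3 The Hidden-Matching Quantizer (HMQ)

**Parameters.** Set
$$M=\bigl\lceil e^{(\ln n)^{2/3}}\bigr\rceil,\quad\beta=\theta\rho^{\lfloor\log_Mn\rfloor},\quad B=\lceil10^7\kappa^3M/\beta^2\rceil,\quad\Gamma=100\kappa^4B^4 .$$
Let $A$ be the largest positive integer with
$$\Gamma\,(4^A+2^A/\epsilon)\le n.\tag{2}$$
If there is none, all clients send $0$ and the server outputs $0$. For $1\le a\le A$, let $g_a$ be the largest power of $M$ not exceeding $4^a$, and let $N_a=\lceil16B^2+4/(\epsilon\sqrt{g_a})\rceil$.

**Target.** Each client privately rounds $x_i$ to a sign $z_i$ of mean $x_i$. Let $p$ be the mean of the $z_i$. A public uniform permutation assigns the clients to the slots described below, and unused clients send $0$.

The protocol runs $\kappa$ copies of a binary search on disjoint slots, with independent coins. Each copy has a public shift $\xi$, uniform on the multiples of $2^{-\kappa}$ in $[1/4,3/4)$. It seeks the binary digits $d_1,\dots,d_A$ of
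$$y=\xi+p/4\in[0,1).$$
Write $y_a=\sum_{a'\le a}d_{a'}2^{-a'}$, so that $y_a\le y<y_a+2^{-a}$.

**Probes.** A stage-$a$ *probe* at position $t\in[0,1]$ consists of $B$ groups with parameters $(g_a,N_a)$ and a common sign. Every input entry has its own client slot. The secret independently selects the source of each entry:

- with probability $1/16$, it is that client's $z_i$;
- with probability $2^{-a'}/8$, for each $a'<a$, it is $(-1)^{d_{a'}}$;
- otherwise, it is a secret biased coin.

The last case has probability at least $13/16$. Choose the coin's bias so that this case contributes $(\xi-2^{1-a}t)/4-\sum_{a'<a}2^{-a'}/8$ to the mean. This is possible because the required contribution has absolute value at most $5/16$. If the client's sign has mean $p$, the entry then has mean
$$\mu=\tfrac14\bigl(y-y_{a-1}-2^{1-a}t\bigr).\tag{3}$$
The clients do not know the digits. The uploads below let the server insert them afterwards.

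**Keys.** At stage $a$, the secret supplies uniform subkeys $k_{a,1},\dots,k_{a,2B}\in\{0,1\}^\kappa$. Put
$$K_{a,0}=\bigoplus_{j>B}k_{a,j},\qquad K_{a,1}=\bigoplus_{j\le B}k_{a,j}.$$
Each bit of $k_{a,j}$ is split into $\kappa$ random XOR shares. Each share is the sign of a separate probe at $t_j=(j-\frac12)/(2B)$. One further *pilot* probe has $t=1/2$ and sign $+1$.

**Uploads.** Identify a sign $(-1)^b$ with the bit $b$, and work over $\mathbb F_2$. Let $G:\{0,1\}^\kappa\to\{0,1\}^n$ be a pseudorandom generator.

For a stage-$a$ group, the secret selects the lane $h$, the noise $\nu$ and the matching, which is empty if the group is idle. Let $f_u=w^h_u+\nu_u+\sigma$ on matched left vertices and $f_u=0$ elsewhere. Let $\zeta$ be zero on matched right vertices and uniform elsewhere. Because the matching is induced,
$$s=Hf+\zeta$$
has exactly the law (1).

Splitting the entries by source gives $f=f^{\rm data}+f^0+\sum_{a'<a}d_{a'}f^{a'}$. Here $f^{\rm data}_u$ is the bit of the client in slot $(h,u)$ if $u$ is matched and that client is the selected source, and is zero otherwise. The vectors $f^0$ and $f^{a'}$ depend only on $U$ and $R$.

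Using secret uniform masks $r^{h'},Y_{a'}\in\mathbb F_2^{g_a}$, the client in slot $(h',u)$ sends the single bit
$$b^{h'}_u=r^{h'}_u+\mathbf 1\{h'=h\}f_u^{\rm data}.$$
Define
$$Z_0=H\Bigl(\sum_{h'}r^{h'}+f^0\Bigr)+\zeta+\sum_{a'<a}Y_{a'},\qquad Z_{a',d}=Y_{a'}+d\,Hf^{a'}\quad(d\in\{0,1\}).$$
A further $(2a-1)g_a$ clients ignore their inputs and send these vectors, one bit each. They send $Z_0$ in the clear, and they mask each $Z_{a',d}$ with a fresh segment of $G(K_{a',d})$. A server that holds the keys $K_{a',d_{a'}}$ for $a'<a$ can compute
$$s=H\sum_{h'}b^{h'}+Z_0+\sum_{a'<a}Z_{a',d_{a'}}.\tag{4}$$

**Algorithm 1 (HMQ decoding).** The *reading* of a probe is the sign of the sum of all its output entries, taken as $\pm1$ values.

1. In each copy, for $a=1,\dots,A$:
   - Compute the stage-$a$ outputs from (4), using the digits and keys found so far.
   - Set $d_a=1$ if the pilot reading is positive, and $d_a=0$ otherwise.
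   - Multiply the readings of the probes belonging to $K_{a,d_a}$ by $2d_a-1$. Combine the resulting shares into this key.
2. Output the median of the $\kappa$ values $4(y_A-\xi)$, clipped to $[-1,1]$.

**Theorem 2 (Privacy and aggregation MSE of HMQ).** There are absolute constants $C,n_0$ such that the following holds. Let $n\ge n_0$, $0<\epsilon\le1$ and $\kappa\ge20\ln n$. Suppose no circuit of size $T+Cn$ distinguishes the output of $G$ from uniform with advantage above $\eta$. Then HMQ is a one-bit protocol, runs in time polynomial in $n$ and $\kappa$ given $G$, and has these properties.

(a) **Accuracy.**
$$\mathcal E\le\kappa^Ce^{C(\ln n)^{2/3}}\Bigl(\frac1n+\frac1{n^2\epsilon^2}\Bigr).$$

(b) **Privacy.** It is $(\epsilon,\ 4n\eta+16n^22^{-\kappa})$-private against circuits of size $T$.

*Proof sketch.* The random shift usually keeps $y$ away from the midpoint of the current interval. The probes in the half not containing $y$ are then readable, and they carry the key for the correct digit. The key for the wrong digit includes the subkey whose position is nearest to $y$, and that subkey is concealed. The server can therefore evaluate the groups only with the correct centering, where Proposition 2(c) applies. Appendix C gives the full proof. ∎

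One-way functions secure against polynomial-size circuits yield pseudorandom generators (Håstad et al., 1999). Taking $\kappa$ to be a small power of $n$ then gives negligible $\delta$ and a loss of $O(n^\gamma)$, for any fixed $\gamma>0$. With a subexponentially secure generator, $\kappa=\operatorname{polylog}n$ suffices and the loss is $e^{O((\ln n)^{2/3})}$. Table 1 uses the latter choice.

**Table 1.** MSE for small $\epsilon\ge1/n$.

| Mechanism | Upload | MSE | At $\epsilon=n^{-1/2}$ |
|---|---|---|---|
| LDP-FL | 1 bit | $\Theta(1/(n\epsilon^2))$ | $\Theta(1)$ |
| Any additive decoder, including CPQ-$\lambda$ | 1 bit | $\Omega(1/(n\epsilon))$ | $\Omega(n^{-1/2})$ |
| HMQ | 1 bit | $n^{o(1)}(1/n+1/(n\epsilon)^2)$ | $n^{-1+o(1)}$ |
| Correlated additive noise | real number | $\Theta(1/(n\epsilon)^2)$ | $\Theta(n^{-1})$ |

When the clipping center is already close to the mean, no generator is needed.

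**Corollary 1 (Statistical privacy for centered inputs).** Let $n\ge n_0$, $n^{-1/3}\le\epsilon\le1$ and $\kappa\ge20\ln n$. On inputs $x\in\{\pm1\}^n$ with $|\bar x|\le\epsilon$, some one-bit protocol is $(\epsilon,8n^22^{-\kappa})$-private against all tests and has MSE at most $\kappa^3e^{O((\ln n)^{2/3})}/n$.

*Proof.* Let $g$ be the largest power of $M$ not exceeding $\epsilon^{-2}$, and let $N=\lceil4\sqrt M\rceil$. Then $|\bar x|\le g^{-1/2}$ and $N\epsilon\ge4/\sqrt g$. Assign the clients at random to $B'=\lfloor n/((N+1)g)\rfloor$ groups with sign $+1$, in which every entry is a client's input. The uploads of a group are its masked bits and $Z_0$, which are a randomized function of $s$.

Use the estimator of Proposition 2(a), clipped to $[-1,1]$, and take $\gamma^2=32\kappa/(B'g\beta^2)=O(\kappa\sqrt M/(n\beta^2))$. Inequality (6) of Appendix C passes from independent to randomly assigned inputs at the cost of a factor $n+1$. The MSE is thus at most $\gamma^2+16(n+1)e^{-\kappa}$. The same inequality and Proposition 2(c), summed over the slots, give the privacy bound. ∎

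## 4 Conclusion

A group secret and a pseudorandom generator allow one-bit uploads to reach, up to a subpolynomial factor, the accuracy they would have with a trusted server. The error $1/(n\epsilon)$ is forced by additive decoding or by large coalitions, but not by the message length.

The result is asymptotic. Its constants are large, so it does not improve on CPQ-$\lambda$ for fifty vehicles. It also assumes that all uploads arrive and that the group secret stays hidden. It remains open whether the same rate holds with statistical privacy on all inputs, and whether the subpolynomial loss is necessary.

## References

- N. Alon, A. Moitra, B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. STOC, 2012.
- B. Applebaum, Y. Ishai, E. Kushilevitz, B. Waters. Encoding functions with constant online rate or how to compress garbled circuits keys. CRYPTO, 2013.
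- F. Behrend. On sets of integers which contain no three terms in arithmetical progression. PNAS, 1946.
- A. Beimel, A. Gabizon, Y. Ishai, E. Kushilevitz, S. Meldgaard, A. Paskin-Cherniavsky. Non-interactive secure multiparty computation. CRYPTO, 2014.
- Y. Birk, N. Linial, R. Meshulam. On the uniform-traffic capacity of single-hop interconnections employing shared directional multichannels. IEEE Trans. Inf. Theory, 1993.
- A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. Ann. Inst. Fourier, 1970.
- K. Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. CCS, 2017.
- W.-N. Chen, C. Choquette-Choo, P. Kairouz, A. T. Suresh. The fundamental price of secure aggregation in differentially private federated learning. ICML, 2022.
- A. Cheu, A. Smith, J. Ullman, D. Zeber, M. Zhilyaev. Distributed differential privacy via shuffling. EUROCRYPT, 2019.
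- U. Feige, J. Kilian, M. Naor. A minimal model for secure computation. STOC, 1994.
- A. Goel, M. Kapralov, S. Khanna. On the communication and streaming complexity of maximum bipartite matching. SODA, 2012.
- J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. SIAM J. Comput., 1999.
- I. Mironov, O. Pandey, O. Reingold, S. Vadhan. Computational differential privacy. CRYPTO, 2009.
- M. Pathegama, S. Avasarala, V. Cadambe, J. Ziani. Local differential privacy with correlated noise achieves central-DP optimal cost. arXiv:2605.30476, 2026.
- I. Ruzsa, E. Szemerédi. Triple systems with no six points carrying three triangles. Colloq. Math. Soc. János Bolyai 18, 1978.
- H. A. Salehi et al. CorBin-FL: A differentially private federated learning mechanism using common randomness. arXiv:2409.13133, 2024.
- H. A. Salehi et al. Communication-efficient private federated reinforcement learning with post-quantum authentication for vehicular networks. arXiv:2610.41055, 2026.
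- L. Sun, J. Qian, X. Chen. LDP-FL: Practical private aggregation in federated learning with local differential privacy. IJCAI, 2021.
- A. T. Suresh, Z. Sun, J. H. Ro, F. Yu. Correlated quantization for distributed mean estimation and optimization. arXiv:2203.04925, 2022.
- S. Vithana, V. Cadambe, F. Calmon, H. Jeong. Correlated privacy mechanisms for differentially private distributed mean estimation. arXiv:2407.03289, 2024.
- A. Wyner. The wire-tap channel. Bell Syst. Tech. J., 1975.

# Appendices

## A Proof of Theorem 1

**(a) All protocols.** Draw the inputs independently and uniformly from $[-1,1]$, and give all coins to the server. The inputs remain independent given the bits. Any two-cell quantizer of a uniform input has error at least $1/12$, so $\mathcal E\ge1/(12n)$.

Next, change $j=\min\{n,\lfloor1/(2\tau)\rfloor\}$ inputs from $-1$ to $1$. The test that compares $\hat x$ with the midpoint of the two means has advantage at most $j\tau\le1/2$. On one of the two inputs, the error is therefore at least $j/n$ with probability at least $1/4$.

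**(b), (c) Orthogonal decomposition.** Assume $\mathcal E\le1/16$. In (b), set $k=n$. In (c), clip $\hat x$ to $[-1,1]$.

Draw the inputs as independent signs of mean $p$. Since $|\mathbb E_p\hat x-p|\le1/4$, some $p\in[-1/2,1/2]$ has $\frac{d}{dp}\mathbb E_p\hat x\ge1/2$. Fix this $p$. Let $m_i$ be the expected change in $\hat x$ when $x_i$ goes from $-1$ to $1$. Then $\sum_im_i\ge1$. Order the clients by decreasing $m_i$, so that $\sum_{i\le k}m_i^2\ge k/n^2$.

Let $\Delta_i$ be the same change averaged only over $x_1,\dots,x_{i-1}$, with the coins and the later inputs fixed. Averaging $\hat x-\bar x$ over one input at a time produces the orthogonal increments $(x_i-p)(\Delta_i/2-1/n)$. Therefore
$$\mathcal E\ge\frac3{16}\sum_{i\le k}\operatorname{Var}\Delta_i.\tag{5}$$

**The bit-flipping test.** Fix $i\le k$. In (b), let $F(b)=F_i(U,b)$. In (c), let $F(b)$ be the empirical average of the decoder with $b_i=b$ over $n^2$ fresh draws of $x_1,\dots,x_{i-1}$. The server can compute this from the disclosures of the first $i-1$ clients.

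Let $b^\pm$ be client $i$'s two possible messages. Put $\omega=F(1)-F(0)$ and $\tilde\Delta=\omega\,(b^+-b^-)$. In both cases $\omega$ does not depend on $x_i$, and
$$\mathbb E\tilde\Delta=m_i,\qquad\mathbb E\tilde\Delta^2\le\mathbb E\Delta_i^2+4/n^2.$$

For $\gamma>0$, consider the test that accepts with probability $\frac12+\frac\omega\gamma(b_i-\frac12)\mathbf 1\{|\omega|\le\gamma\}$. Its advantage is at most $\tau$, so $|\mathbb E\tilde\Delta\,\mathbf 1\{|\omega|\le\gamma\}|\le\gamma\tau$. Since $|\tilde\Delta|\in\{0,|\omega|\}$, it follows that
$$|m_i|\le\gamma\tau+\mathbb E\tilde\Delta^2/\gamma .$$
Optimizing over $\gamma$ gives $\mathbb E\tilde\Delta^2\ge m_i^2/(4\tau)$. Substituting into (5),
$$\mathcal E\ge\frac{3k}{16n^2}\Bigl(\frac1{4\tau}-5\Bigr)\ge\frac{k}{50n^2\tau}.\qquad∎$$

## B Proof of Proposition 2

Write $L=L_\ell$. The density of one lane relative to the uniform law has second moment $(1+\mu^2)^g\le e$. Let $s$ be uniform. By Cauchy–Schwarz, every function $F(w,s)$ satisfies $\mathbb E_\mu|F|\le2\|F\|_2$, where the norm is taken under uniform $w$.

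**(a) Signal.** Let $B_1$ be the number of groups that are not idle. Since $|\mu|\le g^{-1/2}$, Hoeffding's inequality gives
$$\Pr\bigl(|2B_1/B-1|\,|\mu|\ge\gamma/2\bigr)\le2e^{-Bg\gamma^2/8}.$$
Given the idle set, the chosen lanes and the matchings, $X$ is a sum of $Bg$ independent signs with total mean $B_1g\beta_\ell\sigma\mu$. It deviates from this mean by at least $Bg\beta_\ell\gamma/4$ with probability at most $2e^{-Bg\beta_\ell^2\gamma^2/32}$. Adding the two bounds proves (a).

**(b) Concealment.** Since $D_-(s)=D_+(-s)$,
$$\mathrm{TV}(D_+,D_-)\le\mathbb E_s|D_+-1|=\tfrac12\,\mathbb E_s\Bigl|\frac1N\sum_hL(w^h,s)-1\Bigr|.$$
Let $\bar L(s)$ be the mean of $L(w,s)$ over one lane. Proposition 1 gives $\mathbb E_\mu L^2\le2\|L\|_4^2\le4$. The lanes are independent, so their average differs from $\bar L$ by at most $2/\sqrt N$ in expectation.

The channel maps the uniform law to itself. Data processing for the $\chi^2$-divergence therefore gives
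$$\mathbb E_s|\bar L-1|\le\bigl((1+\mu^2)^g-1\bigr)^{1/2}\le|\mu|\sqrt{2g}.$$
The triangle inequality proves (b).

**(c) Privacy.** Flipping $w_i^h$ changes the density (1) by $|\partial_iL(w^h,\sigma s)|/N$. Both densities are at least $1/2$, and $\epsilon/2\ge2/(N\sqrt g)$. The privacy inequality thus holds in both directions with
$$\delta(w)=\mathbb E_s\bigl(|\partial_iL(w^h,s)|-2/\sqrt g\bigr)_+.$$
For $t>0$ we have $(|F|-t)_+^2\le|F|^{2\kappa}/t^{2\kappa-2}$. Proposition 1 now gives
$$\mathbb E_w\delta(w)\le2\bigl(g^{-\kappa}(g/4)^{\kappa-1}\bigr)^{1/2}\le4\cdot2^{-\kappa}.\qquad∎$$

## C Proof of Theorem 2

**Parameters and slots.** Behrend's bound gives $1/\beta\le2\kappa\sqrt M\,e^{C_0\ln n/\sqrt{\ln M}}$. Hence $\Gamma=\kappa^{O(1)}e^{O((\ln n)^{2/3})}$. By the maximality of $A$ in (2),
$$4^{-A}\le\frac{8\Gamma}n+\frac{16\Gamma^2}{n^2\epsilon^2}.$$
If no positive $A$ exists, this inequality holds with $A=0$, and the trivial protocol proves the theorem. Assume from now on that $A\ge1$. Then $A\le\kappa$, $2^A\le\sqrt n$, $B2^A\le n$ and $\kappa^3\le n$.

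Each stage of each copy has at most $3B\kappa^2$ probes, and hence at most $3B^2\kappa^2$ groups. A group uses
$$(N_a+2a-1)g_a\le19B^2(4^A+2^A/\epsilon)$$
slots. The total is at most $57\kappa^4B^4(4^A+2^A/\epsilon)\le n$. In particular, no key masks more than $n$ bits.

**Comparison with independent inputs.** Fix $z\in\{\pm1\}^n$ with mean $p$. A uniform permutation of $z$ is distributed as $n$ independent signs of mean $p$, conditioned on having sum $np$. This sum is a mode of the binomial law, so it has probability at least $1/(n+1)$. Every nonnegative function $F$ of the slot contents and of independent coins therefore satisfies
$$\mathbb E_{\rm perm}F\le(n+1)\,\mathbb E_{\rm iid}F.\tag{6}$$
In the independent model, $y$ and its digits are still defined from the number $p$. Given the shifts, the input entries of all groups are independent and have the means (3). They satisfy $|\mu|\le2^{-a}/2\le g_a^{-1/2}$, so Proposition 2 applies.

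**(a) Accuracy.** Consider one copy in the independent model. The probability that $y$ lies within $2^{-a}/(100\kappa)$ of a multiple of $2^{-a}$, for some $a\le A$, is at most
$$\sum_{a\le A}\Bigl(\frac1{50\kappa}+2^{a-\kappa}\Bigr)\le\frac18 .$$

Suppose this does not occur. At stage $a$, the pilot and all probes belonging to $K_{a,d_a}$ have $\operatorname{sign}\mu=2d_a-1$ and $|\mu|\ge2^{-a}/(400\kappa)$. Since $g_a>4^a/M$, they satisfy $g_a\mu^2\ge1/(160000\,\kappa^2M)$.

Apply Proposition 2(a) with $\gamma=|\mu|$ to the outputs defined by the true digits. Each of these readings is wrong with probability at most $4e^{-\kappa}$. There are at most $n$ of them, so all are right with probability at least $7/8$. In that case, induction on $a$ and identity (4) show that the server finds every true digit and its key.

Each copy thus estimates $p$ within $4\cdot2^{-A}$ with probability at least $3/4$. The copies are independent, so the median fails to do so with probability at most $e^{-\kappa/8}$. By (6), in the actual protocol,
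$$\mathbb E\bigl[(\hat x-p)^2\mid z\bigr]\le16\cdot4^{-A}+4(n+1)e^{-\kappa/8}\le16\cdot4^{-A}+1/n .$$
Rounding contributes $\mathbb E(p-\bar x)^2\le1/n$. The bound on $4^{-A}$ now proves (a).

**(b) Privacy: fixing the digits.** Couple the roundings of two neighboring inputs so that they differ in at most one entry. It then suffices to treat fixed neighbors $z,z'\in\{\pm1\}^n$.

In each copy, let $d_1,\dots,d_A$ be the digits determined by $z$ and $\xi$. We use these same digits to define the group inputs and outputs for *both* $z$ and $z'$. We make no assumption that decoding succeeds.

Replacing $z$ by $z'$ moves $y$ in (3) by $1/(2n)\le2^{-a}/(2B)$. Hence $|\mu|\le2^{-a}\le g_a^{-1/2}$ holds for all stage-$a$ probes in both independent models.

Divide $[y_{a-1},y_{a-1}+2^{1-a})$ into $2B$ equal half-open cells, and let cell $j_a$ contain the value of $y$ for $z$. The subkey $k_{a,j_a}$ occurs in the wrong key $K_{a,1-d_a}$ and in no other key. In both independent models, the probes at $t_{j_a}$ satisfy
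$$|\mu|\sqrt{g_a}\le1/(4B).\tag{7}$$

**Simulating a group.** Consider a stage-$a$ group whose ciphertexts under the wrong keys $K_{a',1-d_{a'}}$, $a'<a$, have been replaced by independent uniform strings. The masks $r^{h'}$ and $Y_{a'}$ make its vectors $b^{h'}$ and $Z_{a',d_{a'}}$ jointly uniform and independent of all its other random choices. Identity (4) determines $Z_0$ from these vectors and $s$. Given the keys, all uploads of the group can therefore be generated from $s$ with fresh coins.

**Hybrids.** Start from the real view on either $z$ or $z'$. For each copy, and for $a=1,\dots,A$ in order, make the following two changes.

*Change 1: the probes at $t_{j_a}$ carry random shares of the zero string instead of shares of $k_{a,j_a}$.*

The earlier changes have already replaced the wrong ciphertexts of all stage-$a$ groups, so the simulation above applies to them. Condition on the public coins, all subkeys, the source choices and the biased coins. The affected probes are then independent of the rest of the view, and it suffices to compare their outputs.

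Consider one key bit. Let $P_i^\pm$ be the output laws, under the two signs, of the probe carrying its $i$-th share. The joint laws for the two values of the bit differ by $2^{1-\kappa}\bigotimes_{i=1}^\kappa(P_i^+-P_i^-)$. Their total variation distance is therefore exactly $\prod_i\mathrm{TV}(P_i^+,P_i^-)$.

In the independent model, these factors are independent given the shifts. By Proposition 2(b), inequality (7) and $N_a\ge16B^2$, each has expectation at most
$$B\Bigl(\frac1{4B}+\frac1{4B}\Bigr)=\frac12.$$
Sum over the $\kappa$ key bits and apply (6). The change moves the view by at most $(n+1)\kappa2^{-\kappa}$ in total variation.

*Change 2: $G(K_{a,1-d_a})$ is replaced by a uniform string.*

After Change 1, the subkey $k_{a,j_a}$ is used only in $K_{a,1-d_a}$. That key is therefore uniform and independent of all other randomness used in the view. With that other randomness fixed, the view is a fixed string in which some positions are XORed with bits of $G(K_{a,1-d_a})$. The acceptance probability of a size-$T$ circuit thus changes by at most $\eta$.

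Call the final distribution the *ideal view*. There are $\kappa A$ pairs of changes. A size-$T$ circuit therefore distinguishes the real view from the ideal view with advantage at most
$$\kappa A\bigl(\eta+(n+1)\kappa2^{-\kappa}\bigr)\le n\eta+2n^22^{-\kappa}.\tag{8}$$

**Privacy of the ideal view.** Condition on the public coins, keys, probe signs, source choices and biased coins. Their joint law is the same for $z$ and $z'$. Under this conditioning, the ideal view is the same randomized function of the independent group outputs in both cases.

Passing from $z$ to $z'$ flips at most one input entry of one group. Since $N_a\epsilon\ge4/\sqrt{g_a}$, Proposition 2(c) gives the privacy inequality with the additive error $\delta(w)$ of that entry. Bound this error by the sum over all entries, of which there are at most $n$. By (6), its expectation is at most $4n(n+1)2^{-\kappa}\le8n^22^{-\kappa}$.

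Finally, apply (8) once for $z$ and once for $z'$. The real views satisfy Definition 2 against circuits of size $T$, with
$$\delta\le(1+e^\epsilon)\bigl(n\eta+2n^22^{-\kappa}\bigr)+8n^22^{-\kappa}\le4n\eta+16n^22^{-\kappa}.\qquad∎$$
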